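\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{A lower bound for the normal approximation of the maximum likelihood estimator at two sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anastasiou and Ley bounded from above the distance between the standardised Maximum Likelihood Estimator (MLE) of a scalar parameter and the normal law, when a one-to-one function $q$ of the MLE is a sample mean. We bound this distance from below in the same setting. For every integer $k\ge2$, the larger of the Kolmogorov distances at the sample sizes $n$ and $kn$ is at least $\exp\{-C_k\log^2(e/\Delta_n)\}$, where $\Delta_n$ is the Kolmogorov distance from the sample mean to the nearest normal law. The constant depends only on $k$, and $q$ need only be continuous. In particular, exact normality at both sample sizes, at a single parameter value, forces the summands to be normal and $q$ to be affine. For $n=1$, smooth exponential families attain the bound up to the value of $C_k$. Outside this setting the picture changes: we construct a curved one-parameter model, and an explicit non-Gaussian two-parameter exponential family, in which the MLE at one parameter value is exactly normal for every sample size.
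\end{abstract}

\section{Introduction}

In a regular parametric model, the maximum likelihood estimator (MLE) is approximately normal in large samples. With the conditions listed later in this section, the classical statement is the following \citep{CB}.

\begin{theorem}[Asymptotic normality of the MLE]
Let $X_1,\ldots,X_n$ be i.i.d.\ with density or mass function $f(x|\theta_0)$, where $\theta_0$ is scalar. Let $\hat\theta_n$ be the MLE and $i(\theta)$ the Fisher information of one observation. Under (A1)--(A3) and (R1)--(R4),
\[
W_n:=\sqrt{n\,i(\theta_0)}\,\bigl(\hat\theta_n-\theta_0\bigr)\xrightarrow[n\to\infty]{\rm d}Z\sim\mathcal N(0,1).
\]
\end{theorem}

\citet{AL} gave an explicit upper bound for the error of this approximation. We ask how small the error can be at finite sample sizes, and hence how far any upper bound can be improved. Our measure of error is the Kolmogorov distance
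\begin{equation}\label{delta}
\delta_n=d_K(W_n,Z)=\sup_{x\in\R}\bigl|\Prob(W_n\le x)-\Prob(Z\le x)\bigr|.
\end{equation}
We also treat the bounded Wasserstein distance $d_{bW}(W_n,Z)$, the supremum of $|\E[h(W_n)]-\E[h(Z)]|$ over $\|h\|+\|h'\|\le1$, where $\|\cdot\|$ is the supremum norm.

We work in the setting of \citet{AL}. Thus there are a continuous one-to-one function $q$ on the parameter interval $\Theta$ and a real function $g$ such that, for all $n$,
\begin{equation}\label{form}
q\bigl(\hat\theta_n\bigr)=\frac1n\sum_{j=1}^ng(X_j).
\end{equation}
Examples are
\begin{itemize}
\item one-parameter exponential families in which the MLE exists, with $g$ the natural observation and $q(\theta)=\E_\theta[g(X_1)]$;
\item any continuous reparametrisation of a model satisfying \eqref{form}, which changes $q$ but not $g$.
\end{itemize}
Under \eqref{form} the error has two sources. One is the nonlinearity of $q$. The other is the non-normality of the sample mean, which we measure by
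\begin{equation}\label{Delta}
\Delta_n=\inf_{a\in\R,\,b>0}d_K\Bigl(\frac1n\sum_{j=1}^ng(X_j),\,a+bZ\Bigr).
\end{equation}
The Delta method adds the two contributions, but they may cancel. At a single sample size the cancellation can be complete, because $q$ may be a quantile transformation. We prove that this cannot happen at both $n$ and a multiple $kn$:
\[
\max\{\delta_n,\delta_{kn}\}\ge\exp\bigl\{-C_k\log^2(e/\Delta_n)\bigr\},\qquad k=2,3,\ldots
\]
We also show, by examples with $n=1$, that the squared logarithm is optimal. In particular, no power of $\Delta_n$ is a lower bound uniformly over models.

We write $l(\theta)$ for the log-likelihood. The conditions used by \citet{AL} are as follows. The lower bound does not need them, but our one-parameter examples satisfy all of them.
\begin{itemize}
\item[(A1)] $\Theta$ is an open interval and $l$ is twice continuously differentiable;
\item[(A2)] $l$ tends to $-\infty$ at both ends of $\Theta$;
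\item[(A3)] $l''<0$ wherever $l'=0$;
\item[(R1)] distinct parameter values give distinct distributions;
\item[(R2)] $f(x|\theta)$ has three continuous derivatives in $\theta$, and these may be taken under the integral $\int f(x|\theta)\,{\rm d}x$;
\item[(R3)] near each $\theta_0$, the third derivative of $\log f(x|\theta)$ in $\theta$ is dominated by a function of $x$ that is integrable under $\theta_0$;
\item[(R4)] $i(\theta)>0$ on $\Theta$.
\end{itemize}

Upper bounds for the normal approximation of the MLE were obtained by \citet{AR} and, under \eqref{form}, by \citet{AL}. Kolmogorov bounds of order $n^{-1/2}$ are given by \citet{PM} and \citet{Pinelis}. The latter paper recalls that the Bernoulli model attains this order, and shows that under regularity conditions \eqref{form} characterises exponential families. Multivariate and Wasserstein bounds are due to \citet{AG20,AG21}. For a fixed smooth model and $n\to\infty$, the error is described by Edgeworth expansions \citep{BG}, and the effect of transformations is discussed by \citet{Hougaard} and \citet{Efron}. We know of no earlier lower bound that holds at finite sample sizes uniformly over models and parametrisations.

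The case of zero error in our theorem is a characterisation of the normal law. Its closest relative is the theorem of \citet{Polya}, which compares a random variable with a rescaled sum of independent copies; see \citet{BR} for recent extensions. In our problem the comparison passes through the unknown nonlinear function $q$. The characterisations of the normal family by \citet{LMP} and \citet{BH} impose a condition at every parameter value, whereas we use only $\theta_0$. Our proof borrows the technique of touching a function by barriers from the theory of nonlocal elliptic equations \citep{CS}.

Section~\ref{sec:main} contains the lower bound, its proof and a comparison with the Anastasiou--Ley bound. In Section~\ref{sec:ex} we show that the bound is sharp, and that exact normality at all sample sizes becomes possible without \eqref{form} or with a second parameter.

\section{A lower bound on the distance to the normal distribution for the MLE}\label{sec:main}

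Fix an integer $k\ge2$. The letters $c,C$ denote positive constants that depend only on $k$ and may change from line to line; a subscript $A$ indicates further dependence on $A$. Let $Z_1,\ldots,Z_k$ be independent standard normal variables with average $S$. For an increasing function $Q$ on $\R$, put
\[
\bar Q=\frac1k\sum_{j=1}^kQ(Z_j),\qquad \delta(Q)=d_K\bigl(\bar Q,Q(S)\bigr),\qquad P_sQ(x)=\E\bigl[Q(x+\sqrt sZ)\bigr].
\]
The quantity $\delta(Q)$ is unchanged when $Q$ is replaced by $a+bQ$ with $b>0$, or by its reflection $x\mapsto-Q(-x)$.

Our main tool is the following lemma. It says that if $\delta(Q)$ is small and a nearly affine function touches $Q$ from above, then $Q$ stays close to that function near the point of contact.

\begin{lemma}\label{touch}
Let $Q$ be continuous and strictly increasing. Let $A\ge1$, $m\ge A+k$, $|x|\le m$, $\mu>0$ and $\eta\ge0$. Suppose that measurable functions $u,v\ge0$ satisfy, whenever $|x+t|\le km$,
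\begin{equation}\label{touchhyp}
Q(x+t)\le Q(x)+\mu\bigl(t+u(t)-v(t)\bigr),
\end{equation}
\begin{equation}\label{ucond}
u(t)\le\eta e^{t^2/8},\qquad x\,u(t)\le t^2/3+1 .
\end{equation}
Then
\[
\int_{-A}^A\min\Bigl\{v(t),\frac1{1+|x|}\Bigr\}\,{\rm d}t\le C_A\Bigl(\eta+e^{-m^2}+e^{km^2/2}\delta(Q)\Bigr).
\]
\end{lemma}

\begin{proof}
For $t\in\R^k$ put $\Sigma=t_1+\cdots+t_k$, and let $\nu$ be the measure with density $\exp(-|t|^2/2-x\Sigma)$. It equals $(2\pi)^{k/2}e^{kx^2/2}$ times the law of $(Z_j-x)_{j\le k}$. Let $B=\{\sum_jQ(x+t_j)>kQ(x)\}$ and $B_0=\{\Sigma>0\}$. By the definition of $\delta(Q)$,
\begin{equation}\label{balance}
\nu(B_0\setminus B)\le\nu(B\setminus B_0)+Ce^{km^2/2}\delta(Q).
\end{equation}

The set where some $|x+t_j|>km$ has $\nu$-measure at most $Ce^{(k-k^2)m^2/2}\le Ce^{-m^2}$. On the rest of $B\setminus B_0$, \eqref{touchhyp} gives $-\sum_ju(t_j)<\Sigma\le0$. By \eqref{ucond}, there $|\Sigma|\le k\eta e^{|t|^2/8}$ and the density of $\nu$ is at most $e^{k-|t|^2/6}$. Summing over the shells $j\le|t|<j+1$, we get
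\[
\nu(B\setminus B_0)\le Ce^{-m^2}+C\eta\sum_{j\ge0}(j+1)^{k-1}e^{(j+1)^2/8-j^2/6}\le C\bigl(e^{-m^2}+\eta\bigr).
\]

Now use the coordinates $(t_1,\ldots,t_{k-1},\Sigma)$, and consider the box $|t_1|\le A$, $|t_2|,\ldots,|t_{k-1}|\le1$, $0<\Sigma\le(1+|x|)^{-1}$. In it all $|t_j|\le A+k$, so $\sum_ju(t_j)\le C_A\eta$, and the density of $\nu$ is at least $c_A$. By \eqref{touchhyp}, the points of the box with $\Sigma\le v(t_1)-C_A\eta$ belong to $B_0\setminus B$. Hence
\[
\nu(B_0\setminus B)\ge c_A\int_{-A}^A\Bigl(\min\Bigl\{v(t),\frac1{1+|x|}\Bigr\}-C_A\eta\Bigr){\rm d}t,
\]
and \eqref{balance} gives the result.
\end{proof}

The next proposition is the analytic form of our lower bound. The following heuristic explains its rate. For $Q(x)=x+p(x)$ with $p$ small, the equation $\delta(Q)=0$ linearises to $p=P_{1-1/k}\,p$. Besides affine functions, this equation has oscillating solutions of exponential growth. An oscillation of size $\Delta$ at the origin is compatible with monotonicity up to a distance of order $\log(1/\Delta)$, and the Gaussian mass beyond that distance is $\exp\{-c\log^2(1/\Delta)\}$. The proof has to reach this conclusion without knowing in advance that $p$ is small.

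\begin{proposition}\label{core}
If $Q:\R\to\R$ is continuous and strictly increasing, and $\delta(Q)\le\delta$ for some $\delta\in(0,1]$, then
\[
\inf_{a\in\R,\,b>0}d_K\bigl(Q(Z),a+bZ\bigr)\le C\exp\bigl\{-c\sqrt{\log(1/\delta)}\bigr\}.
\]
\end{proposition}

\begin{proof}
Write $\delta=e^{-T^2}$. We may assume that $T$ exceeds any given constant depending on $k$.

\medskip\noindent\emph{Step 1: polynomial growth.}
Choose $x_0\ge1$ such that $2^{1-k}\Prob(Z>1.2x)>2e^{-x^2}$ for $x\ge x_0$, and normalise $Q$ by
\begin{equation}\label{norm}
Q(0)=0,\qquad Q(x_0)-Q(-x_0)=1.
\end{equation}
For $x_0\le x\le T$ we have $\Prob(\bar Q>Q(x))\le\Prob(S>x)+\delta\le2e^{-x^2}$. On the other hand, $\bar Q>Q(1.2x)/k$ when $Z_1>1.2x$ and $Z_2,\ldots,Z_k>0$. Hence $Q(1.2x)\le kQ(x)$. By iteration and reflection,
\begin{equation}\label{growth}
|Q(x)|\le C(1+|x|)^C
\end{equation}
on $[-T,T]$. Outside this interval, replace $Q$ by its continuous extension of slope one. This moves the laws of $Q(Z)$, $Q(S)$ and $\bar Q$ by at most $Ce^{-T^2/2}$ in $d_K$. From now on, \eqref{growth} holds on $\R$ and $\delta(Q)\le Ce^{-T^2/2}$.

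Put $L=T/(10\sqrt k)$ and $R=L/(20k^2)$. We write $\tau$ for any quantity of the form $Ce^{-cR^2}$. When $R\le m\le L$, the last two error terms in Lemma~\ref{touch} are at most $\tau$.

\medskip\noindent\emph{Step 2: a smoothed version of $Q$ is almost concave to the right of $0$.}
Let
\[
\K=\frac k{k-1}\int_{1/k}^1P_s\,{\rm d}s,\qquad V=\K Q.
\]
The operator $\K$ is convolution with an even probability density $K$ with Gaussian tails. By the heat equation and a Gaussian change of measure,
\begin{equation}\label{Vpp}
\frac{k-1}{2k}V''(x)=P_1Q(x)-P_{1/k}Q(x)=\E\bigl[(\bar Q-Q(S))\,w\bigr],\qquad w=e^{kxS-kx^2/2}.
\end{equation}
Let $x\ge0$. Among events of a given probability, the integral of $w$ is largest on one of the form $\{S>s\}$, and $\{Q(S)>y\}$ has this form. With $\pi(y)=|\Prob(\bar Q>y)-\Prob(Q(S)>y)|$, the Cauchy--Schwarz inequality therefore gives
\[
\E\bigl[w\,(\mathbf 1\{\bar Q>y\}-\mathbf 1\{Q(S)>y\})\bigr]\le e^{kx^2/2}\pi(y)^{1/2}.
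\]
We have $\pi(y)\le\delta(Q)$, and $\pi(y)\le C(1+|y|)^{-8}$ by \eqref{growth}. Integrating over $y$ yields $V''(x)\le Ce^{kx^2/2}\delta(Q)^{1/4}$. Together with reflection, this shows that
\begin{equation}\label{Sshape}
V''\le\tau\ \text{ on }[0,2L],\qquad V''\ge-\tau\ \text{ on }[-2L,0].
\end{equation}

It follows that $0<V'\le V'(0)+\tau\le C$ on $[-2L,2L]$. Since
\[
V'(x)=\int K(x-z)\,{\rm d}Q(z)\ge c\bigl(Q(x+1)-Q(x-1)\bigr),
\]
we get $|Q(x+t)-Q(x)|\le C(1+|t|)$ for $|x|,|t|\le L$. By \eqref{growth} and \eqref{Vpp}, there is then a constant $C_0\ge1$ with
\begin{equation}\label{apriori}
|Q-V|+|V''|\le C_0\quad\text{on }[-L,L].
\end{equation}
Let $\ell_x$ be the tangent line of $V$ at $x$. By \eqref{Sshape}, for a fixed quantity $\tau_0$ of the form $\tau$,
\begin{equation}\label{tangent}
V(z)\le\ell_x(z)+\tau_0\qquad\text{for }x,z\in[0,2L].
\end{equation}

\medskip\noindent\emph{Step 3: $V'\ge c$ on $[0,9kR]$.}
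Let $d_0\ge1$ be a large constant, and put
\[
a=-x_0-d_0,\qquad \psi(z)=z-a+1-e^{a-z},\qquad \eps=\frac1{2\psi(x_0)}.
\]
On $[a,\infty)$ we have $\psi\ge0$, $1<\psi'\le2$ and $\psi''(z)=-e^{a-z}$. By \eqref{Sshape} it suffices to prove that $V'(9kR)>\eps/2$. Suppose not, and let $x$ maximise $Q-\eps\psi$ on $[a,L]$.

By \eqref{norm}, the value of $Q-\eps\psi$ at $x_0$ exceeds all its values on $[a,-x_0]$, so $x>-x_0$. For $18kR\le z\le L$, \eqref{Sshape} and \eqref{apriori} give
\[
Q(z)-Q(9kR)\le2C_0+(\eps/2+\tau)(z-9kR)<\eps\bigl(\psi(z)-\psi(9kR)\bigr),
\]
so $x\le18kR$. Put $d=x-a$. Then $d_0\le d\le19kR$ and $-x_0\le x\le d$.

Since $Q$ increases, $Q(z)\le Q(x)+\eps\{\psi(\max(z,a))-\psi(x)\}$ for all $z\le L$. By the concavity of $\psi$, \eqref{touchhyp} holds with $m=18kR$ and
\[
\mu=\eps\psi'(x),\qquad u(t)=(-t-d)_+,\qquad v(t)=\tfrac14e^{-d-1}t^2\,\mathbf 1\{|t|\le1\}.
\]
Here $xu(t)\le d(|t|-d)_+\le t^2/4$, and we may take $\eta=Ce^{-d^2/10}$. Lemma~\ref{touch} with $A=1$ gives $ce^{-d}\le Ce^{-d^2/10}+\tau$, with constants independent of $d_0$. This is false if first $d_0$ and then $R$ is large.

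\medskip\noindent\emph{Step 4: $Q$ hardly exceeds $V$.}
We claim that there is a constant $\kappa\in(0,1]$ with the following property. Let $y\in[R,8kR]$ and $1/R\le\omega\le C_0$, and suppose that $|Q-V|+|V''|\le\omega$ on $I=[y-R/4,y+R/4]$. Then
\begin{equation}\label{claim}
Q(y)\le V(y)+2\omega e^{-\gamma R/8},\qquad\text{where }\gamma=\kappa(R\omega)^{-1/2}.
\end{equation}

The density $K$ is at most a multiple of the $\mathcal N(0,1)$ density, and $K*K$ is at least a multiple of the $\mathcal N(0,3/2)$ density. We can thus fix $A\ge1$ such that
\begin{equation}\label{tails}
K(t)\le\tfrac1{16}(K*K)(t)\qquad\text{for }|t|\ge A.
\end{equation}
We take $\kappa\le1/A$ small, and then $R$ large. In particular $A\le1/\gamma\le R/8$.

Let $D$ be the maximum of $(Q-V)(z)/\cosh(\gamma(z-y))$ over $I$, attained at $x$. Put
\[
U(z)=D\cosh(\gamma(z-y)),\qquad b=U(x)=Q(x)-V(x).
\]
Suppose that \eqref{claim} fails. Then $2\omega e^{-\gamma R/8}<D\le b\le\omega$. This implies $|x-y|\le R/8$, and also $\tau\le\gamma^2b$ for each $\tau$ occurring below. By \eqref{tangent}, the function
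\[
G=\ell_x+U+\tau_0-Q
\]
is nonnegative on $I$, hence on $[x-R/8,x+R/8]$. Let $\mu=V'(x)+U'(x)$. We have $|U'(x)|\le\gamma b\le C/\sqrt R$. By Steps 2 and 3, therefore, $c\le\mu\le C$ and $V'(x)\le1.1\mu$.

We now verify the hypotheses of Lemma~\ref{touch} with $m=9kR$, $\eta=C\gamma^2b$ and $\mu v(t)=G(x+t)\mathbf 1\{|t|\le A\}$.
\begin{itemize}
\item For $|t|\le1/\gamma$ we have $U''(x+t)\le e\gamma^2b$, and Taylor's formula gives
\[
Q(x+t)\le Q(x)+\mu t+2\gamma^2bt^2+\tau_0-G(x+t).
\]
For $1/\gamma<|t|\le R/8$, the inequality $Q\le\ell_x+\tau_0+\min(U,\omega)$ gives
\[
Q(x+t)\le Q(x)+\mu t+\gamma b|t|+\min(be^{|t|},\omega)+\tau_0 .
\]
In both ranges we may take $\mu u(t)=2\gamma^2t^2\min(be^{|t|},\omega)+\tau_0$. Since $\gamma^2\omega=\kappa^2/R$, this satisfies \eqref{ucond} for small $\kappa$.
\item For $|t|>R/8$ and $z=x+t\in[-L,L]$, use $Q(z)\le Q(z_+)\le\ell_x(z_+)+C_0+\tau_0$. We may take
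\[
u(t)=1.1\,(|t|-x)_++C\bigl(1+|t|/\sqrt R\bigr).
\]
Then $u(t)\le\tau e^{t^2/8}$ and $xu(t)\le0.275\,t^2+C(R+\sqrt R\,|t|)\le t^2/3$.
\end{itemize}
On $[x-A,x+A]$ we have $G=(\ell_x-V)+(V-Q)+U+\tau_0\le C_A\omega$. As $R\omega\ge1$, this gives $G(x+t)\le C_AR\omega\min\{v(t),(1+x)^{-1}\}$ for $|t|\le A$. Lemma~\ref{touch} now yields
\begin{equation}\label{near}
\int_{-A}^AG(x+t)\,{\rm d}t\le C_AR\omega\gamma^2b=C_A\kappa^2b,
\end{equation}
with $C_A$ independent of $\kappa$.

On the other hand, $\K$ fixes affine functions, $\K Q=V$ and $U\le\K U\le2U$. Since $Q-V\le U$ on $I$ and \eqref{growth} holds elsewhere,
\[
\K G(x)=\K U(x)+\tau_0\ge b,\qquad \K^2G(x)=\K(Q-V)(x)+\K^2U(x)+\tau_0\le6b+\tau .
\]
The negative part of $G$ vanishes on $I$ and is polynomially bounded, so it contributes at most $\tau$ to $\K^2G(x)$. Thus $\K^2G_+(x)\le8b$. By \eqref{tails} and \eqref{near},
\[
b\le\K G_+(x)\le C_A\kappa^2b+\tfrac1{16}\K^2G_+(x)\le\bigl(C_A\kappa^2+\tfrac12\bigr)b.
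\]
This is false for small $\kappa$, which proves \eqref{claim}.

\medskip\noindent\emph{Step 5: $Q$ is almost affine on each side.}
Suppose that $Q\le V+\eps$ on $[\alpha R,\beta R]\subseteq[R,8kR]$, where now $\eps\in[e^{-R},1]$. Let $y\in J=[(\alpha+1)R,(\beta-1)R]$. The function $H=\ell_y+\eps+\tau_0-Q$ is nonnegative on $[y-R,y+R]$, and $\K H(y)=\eps+\tau_0$. Hence $\int_{y-2}^{y+2}H\le C\eps$.

Since $Q$ increases, $H(z-t)\ge H(z)-Ct$ for $t\ge0$. Integrating over $0\le t\le\sqrt\eps$ shows that $H\le C\sqrt\eps$, and so $|Q-\ell_y|\le C\sqrt\eps$, on $[y-1,y+1]$. If also $y+1\in J$, then $\ell_y$ and $\ell_{y+1}$ differ by at most $C\sqrt\eps$ on $[y,y+1]$, hence by at most $CR\sqrt\eps$ on $J$. Consequently $Q$ is within $CR^2\sqrt\eps$ of a single affine function on $J$.

We use this twice. First apply \eqref{claim} with $\omega=C_0$ on $[R,8kR]$. It follows that $Q$ is within $e^{-c\sqrt R}$ of an affine function on $[2R,(8k-1)R]$. By \eqref{growth} and \eqref{Vpp}, we then have $|Q-V|+|V''|\le1/R$ on $[3R,(8k-2)R]$.

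Next apply \eqref{claim} with $\omega=1/R$, so that $\gamma=\kappa$, on $[4R,(8k-3)R]$. We conclude that $Q$ is within $\eps_1=e^{-cR}$ of an affine function on $[5R,6kR]$. By reflection the same holds on $[-6kR,-5R]$, with a possibly different affine function.

\medskip\noindent\emph{Step 6: joining the two sides.}
Let $\ell$ be the affine function that agrees with $Q$ at $\pm6kR$, and let $M$ be the maximum of $Q-\ell$ on $[-6kR,6kR]$. Suppose that $M>20k\eps_1$. Put $\zeta=M/(1000k^3R^2)$, and let $x$ maximise $Q(z)-\ell(z)+\zeta z^2$ on this interval.

On $[5R,6kR]$, the function $Q-\ell$ is within $\eps_1$ of an affine function that is at most $M+\eps_1$ at $5R$ and at most $\eps_1$ at $6kR$. The same is true on the negative side. Hence, for $6R\le|z|\le6kR$,
\[
Q(z)-\ell(z)+\zeta z^2\le\Bigl(1-\frac1{6k}\Bigr)M+2\eps_1+\frac{36M}{1000k}<M.
\]
So $|x|\le6R$, and
\[
Q(x+t)\le Q(x)+\mu t-\zeta t^2\quad\text{for }|x+t|\le6kR,\qquad \mu=\ell'-2\zeta x .
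\]
Taking $t=1$ shows that $\mu>0$. By Step 2, $\ell'\le C$ and $M\le CR$, so $\mu\le C$. Lemma~\ref{touch} with $m=6R$, $A=1$, $u=0$ and $v(t)=\zeta t^2/\mu$ gives $\min(\zeta,1/R)\le\tau$. This contradicts $\zeta\ge c\eps_1/R^2$.

Together with reflection, we obtain $|Q-\ell|\le20k\eps_1$ on $[-6kR,6kR]$. By \eqref{norm}, $\ell'\ge c$. Therefore
\[
d_K\bigl(Q(Z),\ell(Z)\bigr)\le C\eps_1+\Prob(|Z|>6kR)\le Ce^{-cT}.\qedhere
\]
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{main}
For each integer $k\ge2$ there is a constant $C_k$ with the following property. Let $X_1,X_2,\ldots$ be i.i.d., let $\Theta$ be an open interval, and let $0<i(\theta_0)<\infty$. Suppose that at the sample sizes $n$ and $kn$ the MLE exists in $\Theta$ and satisfies \eqref{form}, with $q$ continuous and one-to-one. Then
\begin{equation}\label{lower}
\max\{\delta_n,\delta_{kn}\}\ge\exp\bigl\{-C_k\log^2(e/\Delta_n)\bigr\},
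\end{equation}
where the right-hand side is $0$ if $\Delta_n=0$. The same lower bound holds for $\max\{d_{bW}(W_n,Z),d_{bW}(W_{kn},Z)\}$. In particular, if $W_n$ and $W_{kn}$ are both exactly standard normal under $\theta_0$, then $g(X_1)$ is normal and $q$ is affine.
\end{theorem}

\begin{proof}
After changing the signs of $q$ and $g$ if necessary, $q$ is increasing. Let $\delta>0$ satisfy $\max\{\delta_n,\delta_{kn}\}\le\delta\le1$. We show that
\begin{equation}\label{inverse}
\Delta_n\le C\exp\bigl\{-c\sqrt{\log(1/\delta)}\bigr\},
\end{equation}
for which we may assume that $\delta$ is small. On the interval $J=\sqrt{n\,i(\theta_0)}\,(\Theta-\theta_0)$ define $Q_0(w)=q(\theta_0+w/\sqrt{n\,i(\theta_0)})$. Then
\[
Y:=q(\hat\theta_n)=Q_0(W_n),\qquad Y':=q(\hat\theta_{kn})=Q_0(W_{kn}/\sqrt k),
\]
and by \eqref{form}, $Y'$ is the average of $k$ independent copies of $Y$.

Choose $T$ with $\Prob(Z>T)=2\delta$. The variable $W_n\in J$ falls on each side of $[-T,T]$ with positive probability, so $[-T,T]\subset J$. Let $Q$ be continuous and strictly increasing on $\R$, and equal to $Q_0$ on $[-T,T]$. Each of $W_n$ and $W_{kn}/\sqrt k$ leaves $[-T,T]$ with probability at most $6\delta$. Hence
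\[
d_K(Y,Q(Z))\le7\delta,\qquad d_K(Y',Q(S))\le7\delta .
\]
Replacing the $k$ summands of $Y'$ one at a time gives $d_K(Y',\bar Q)\le7k\delta$. Thus $\delta(Q)\le7(k+1)\delta$, and Proposition~\ref{core} yields \eqref{inverse}.

Solving \eqref{inverse} for $\delta$ gives \eqref{lower}. The statement for $d_{bW}$ follows, after enlarging $C_k$, from the inequality $d_K(W,Z)\le2\sqrt{d_{bW}(W,Z)}$, which holds for any random variable $W$ \citep[Proposition 2.1]{AR}.

If $\delta_n=\delta_{kn}=0$, then $\Delta_n=0$, so $Y$ is normal. By the theorem of \citet{Cramer}, independent variables with a normal sum are normal, so $g(X_1)$ is normal. Finally, $q$ is increasing and carries the normal variable $\hat\theta_n$ to the normal variable $Y$, so it is affine.
\end{proof}

\begin{remark}
\textbf{(1)} The exact case of Proposition~\ref{core} can be read as a statement about means. For a continuous strictly increasing $Q$, the quasi-arithmetic mean $Q^{-1}(\bar Q)$ of $k$ standard normal variables has the law $\mathcal N(0,1/k)$ only if it is the arithmetic mean.\\
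\textbf{(2)} We have not computed a numerical value of $C_k$. The proof uses that one sample size divides the other, and we do not know whether the theorem holds for other pairs, such as $2$ and $3$.
\end{remark}

For comparison, we recall the upper bound.

\begin{theorem}[\citealp{AL}]
Assume (A1)--(A3), (R1)--(R4) and \eqref{form}, with $q$ twice differentiable, $q'\ne0$ and $\E[|g(X_1)|^3]<\infty$. Let $(\theta_0-\epsilon,\theta_0+\epsilon)\subset\Theta$ be a neighbourhood as in (R3). For bounded absolutely continuous $h$,
\begin{align*}
\bigl|\E[h(W_n)]-\E[h(Z)]\bigr|&\le\frac{\|h'\|}{\sqrt n}\Bigl(2+\frac{i(\theta_0)^{3/2}}{|q'(\theta_0)|^3}\E\bigl[|g(X_1)-q(\theta_0)|^3\bigr]\Bigr)\\
&\quad+\E\bigl[(\hat\theta_n-\theta_0)^2\bigr]\Bigl(\frac{2\|h\|}{\epsilon^2}+\frac{\|h'\|\sqrt{n\,i(\theta_0)}}{2|q'(\theta_0)|}\sup_{|\theta-\theta_0|\le\epsilon}|q''(\theta)|\Bigr).
\end{align*}
\end{theorem}

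The two bounds are related as follows.
\begin{itemize}
\item The first term above controls the non-normality of the sample mean and corresponds to $\Delta_n$. Neither depends on the parametrisation.
\item The second term accounts for the nonlinearity of $q$ and is added through the triangle inequality. Theorem~\ref{main} limits what could be gained by using cancellation instead: no valid upper bound on $d_{bW}$, in any parametrisation, can be below \eqref{lower} at both $n$ and $kn$.
\item For a fixed smooth model and $n\to\infty$, an Edgeworth expansion, when available, is more precise than \eqref{lower}. Theorem~\ref{main} holds at every $n$ with a constant free of the model, and it is as a uniform statement that it is optimal.
\end{itemize}

\section{Sharpness of the bound in different scenarios}\label{sec:ex}

We first show that \eqref{lower} is attained within one-parameter exponential families. We then remove, in turn, the representation \eqref{form} and the restriction to a scalar parameter.

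\subsection{One-parameter exponential families}

\begin{theorem}\label{sharp}
For each integer $k\ge2$ there are a constant $c_k>0$ and a sequence of one-parameter exponential families with the following properties. Each satisfies (A1)--(A3), (R1)--(R4) and \eqref{form}, with $q$ infinitely differentiable and $q'>0$. Along the sequence, at $\theta_0=0$,
\[
0<\Delta_1\to0,\qquad\delta_1=0,\qquad\delta_k\le\exp\bigl\{-c_k\log^2(e/\Delta_1)\bigr\}.
\]
\end{theorem}

\begin{proof}
For an increasing function $Q$, let $\T Q$ be the increasing function, unique almost everywhere, such that $(\T Q)(S)$ has the law of $\bar Q$. The map $\T$ preserves order and oddness, and it fixes increasing affine functions. We look for a non-affine solution of $\T Q=Q$ on $[-L,L]$, where $L$ is now a large free parameter.

\medskip\noindent\emph{Two properties of $\T$.}
First, if $Q(x)-x/2$ is nondecreasing, then so is $\T Q(x)-x/2$. To see this, let $y=\T Q(x)$, $t>0$ and $B=\{z\in\R^k:k^{-1}\sum_jQ(z_j)\le y\}$. The event $\bar Q\le y+t/2$ implies $(Z_j-t)_{j\le k}\in B$. By the Neyman--Pearson lemma, the latter has probability at most $\Prob(S\le x+t)$, because $\Prob((Z_j)_{j\le k}\in B)=\Prob(S\le x)$. Thus $\T Q(x+t')\ge y+t/2$ for all $t'>t$, which proves the assertion.

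Second, if $Q(x)=x+p(x)$ with $\|p\|,\|p'\|\le\eta\le1/L$, then
\begin{equation}\label{linear}
\T Q(x)=x+P_{1-1/k}\,p(x)+\mathcal O(L\eta^2)\qquad\text{for }|x|\le L .
\end{equation}
Indeed, the variables $H_j=Z_j-S\sim\mathcal N(0,1-1/k)$ are jointly independent of $S$. Let $y=\T Q(x)-x\in[-\eta,\eta]$. The event $\bar Q\le x+y$ is the event $S\le x+\sigma$, where $\sigma$ solves $\sigma=y-k^{-1}\sum_jp(x+\sigma+H_j)$. In particular $|\sigma|\le2\eta$. The equality $\Prob(S\le x+\sigma)=\Prob(S\le x)$ then reads
\[
0=\E\int_0^\sigma e^{-kxt-kt^2/2}\,{\rm d}t=\E[\sigma]+\mathcal O(L\eta^2)=y-P_{1-1/k}\,p(x)+\mathcal O(L\eta^2).
\]

\medskip\noindent\emph{A fixed point.}
Let $a=\sqrt{2\pi k/(k-1)}$ and
\[
\rho(x)=\sinh(ax)\cos(ax)={\rm Re}\,\sinh\bigl((1+{\rm i})ax\bigr).
\]
The operator $P_{1-1/k}$ multiplies $e^{\pm(1+{\rm i})ax}$ by $e^{2\pi{\rm i}}=1$, so $P_{1-1/k}\,\rho=\rho$. Let $\chi$ be a smooth even function with values in $[0,1]$ and $\|\chi'\|\le2$, equal to $1$ on $[-2L,2L]$ and to $0$ outside $[-2L-1,2L+1]$. Put $\eps=e^{-10aL}$, $\beta=e^{-12aL}$ and
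\[
Q_\pm(x)=x+\chi(x)\bigl\{\eps\rho(x)\pm\beta(9L^2-x^2)\bigr\}.
\]
Then \eqref{linear} applies with $\eta=Ce^{-8aL}$, and on $[-L,L]$ it gives
\[
\T Q_\pm=Q_\pm\mp(1-1/k)\beta+\mathcal O\bigl(Le^{-16aL}+e^{-L^2/4}\bigr).
\]
Hence $\T Q_+\le Q_+$ and $\T Q_-\ge Q_-$ on $[-L,L]$.

Let $\mathcal C$ be the set of odd functions $Q$ such that $Q_-\le Q\le Q_+$ and $Q(x)-x/2$ is nondecreasing. Its members equal $x$ outside $[-3L,3L]$. It is nonempty and convex, and by Helly's theorem it is compact in $L^1(-3L,3L)$. Since $Q_-(x)=-Q_+(-x)$, the map
\[
Q\mapsto\max\{Q_-,\min(\T Q,Q_+)\}
\]
sends $\mathcal C$ into itself. It is continuous, because convergence in law implies almost everywhere convergence of quantile functions. By Schauder's theorem it has a fixed point $Q_*$.

On $[-L,L]$ we have $Q_-\le\T Q_-\le\T Q_*\le\T Q_+\le Q_+$, so $\T Q_*=Q_*$ almost everywhere there. Both functions are within $\eta$ of the identity on $\R$. The Wasserstein distance $d_W$ therefore satisfies
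\[
d_W\bigl(\bar Q_*,Q_*(S)\bigr)\le2\eta\,\Prob(|S|>L)\le e^{-L^2}.
\]

\medskip\noindent\emph{Smoothing.}
Convolve $Q_*$ with a smooth even probability density of small support. The result $Q^\circ$ is smooth and odd, with derivative at least $1/2$. Let $\chi_0$ be a smooth even function of small support, with values in $[0,1]$ and $\chi_0(0)=1$. For $1/2\le s\le2$ put
\[
Q_s(x)=\int_0^x\bigl\{(1-\chi_0)(Q^\circ)'+s\chi_0\bigr\}.
\]
Then $Q_s$ is odd, $Q_s'\ge1/2$ and $Q_s'(0)=s$. If the two supports are chosen small enough, in this order, then for all such $s$
\[
Q_--\beta\le Q_s\le Q_++\beta,\qquad d_W\bigl(\bar Q_s,Q_s(S)\bigr)\le2e^{-L^2}.
\]
The variance of $Q_s(Z)$ is continuous in $s$ and close to $1$, so it equals $s^2$ for some $s$. Let $q$ be this $Q_s$. The density of $q(S)$ is bounded by $C$, and so
\[
\delta(q)\le C\,d_W\bigl(\bar q,q(S)\bigr)^{1/2}\le Ce^{-L^2/2}.
\]

\medskip\noindent\emph{The model.}
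Let $f_0$ be the density of $q(Z)$ and $\Lambda$ its cumulant generating function. Since $q(x)-x$ is bounded, $\Lambda$ is finite and $\Lambda'$ is a diffeomorphism of $\R$. For $\theta\in\R$ define
\[
f(x|\theta)=f_0(x)\exp\{\xi(\theta)x-\Lambda(\xi(\theta))\},\qquad\text{where }\Lambda'(\xi(\theta))=q(\theta).
\]
This is a smooth reparametrisation of a natural exponential family with support $\R$. It satisfies (A1)--(A3), (R1)--(R4) and \eqref{form} with $g(x)=x$. As $q$ is odd, $\xi(0)=0$. Moreover, $i(0)=q'(0)^2/\Var[q(Z)]=1$. Thus $W_1=q^{-1}(X_1)$ is standard normal, and $\delta_k=\delta(q)\le Ce^{-L^2/2}$.

It remains to estimate $\Delta_1$. Clearly $\Delta_1\le C\eta$, which tends to $0$ as $L\to\infty$. Suppose that $\Delta=d_K(q(Z),a'+bZ)$ is small, and let $\Phi$ be the standard normal distribution function. Then $|\Phi(x)-\Phi((q(x)-a')/b)|\le\Delta$ for all $x$. Hence $|q(x)-a'-bx|\le Cb\Delta$ on $[-1,1]$, and taking $x=\pm1$ shows that $b\le2$. On $[-1,1]$ we have $q(x)=x+\eps\rho(x)+\mathcal O(L^2\beta)$, where $\rho$ is not affine and $L^2\beta=o(\eps)$. So $\Delta_1\ge c\eps$, which gives $\log(e/\Delta_1)\le CL$ and completes the proof.
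\end{proof}

\begin{remark}
\textbf{(1)} Truncation at $\pm\delta_k^{-1/2}$ gives $d_{bW}(W_k,Z)\le C\sqrt{\delta_k}$. The bounded Wasserstein version of Theorem~\ref{main} is therefore sharp in the same sense.\\
\textbf{(2)} Since $C_k$ does not depend on $n$, examples with $n=1$ suffice for optimality. We do not claim that \eqref{lower} is attained separately for each $n>1$, or that $q''$ stays bounded along the sequence.
\end{remark}

\subsection{A curved one-parameter model}

Among general regular models, even exact normality at all sample sizes does not single out the normal location family.

\begin{proposition}\label{curved}
There is a family of densities $f(\cdot|\theta)$ on $\R^2$, $\theta\in\R$, that satisfies (A1)--(A3) and (R1)--(R4), is not a one-parameter exponential family, and has $W_n\sim\mathcal N(0,1)$ under $\theta_0=0$ for every $n\ge1$.
\end{proposition}

\begin{proof}
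Let $\phi_2$ be the standard normal density on $\R^2$, and write $x=(r\cos\alpha,r\sin\alpha)$. For a small $b>0$, let $s$ be a smooth function supported in $(-b,b)$, with $s(0)=0$ and $s'(0)=\|s'\|=1$. Put
\[
Y_\theta(x)=r\cos\Bigl(\alpha+\frac{s(\theta)}{2\sqrt{1+r^2}}\Bigr).
\]
Each $Y_\theta$ is standard normal under $\phi_2$, and $|\partial_\theta Y_\theta|\le1/2$. We construct a model whose score is a positive multiple of $Y_\theta-\theta$.

Let $\mathcal B$ be the Banach space of Borel functions $\lambda$ on $\R^2$ with finite norm $\sup_x|\lambda(x)|/(1+|x|)$. Let $\E^\lambda$ and $\Var^\lambda$ refer to the probability density proportional to $e^\lambda\phi_2$. Consider the differential equation in $\mathcal B$
\begin{equation}\label{ode}
\partial_\theta\lambda_\theta=m(\theta)\,(Y_\theta-\theta),\qquad m(\theta)=\frac{1-\E^{\lambda_\theta}[\partial_\theta Y_\theta]}{\Var^{\lambda_\theta}[Y_\theta]}>0,\qquad\lambda_0=0 .
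\end{equation}
Its right-hand side is smooth in $(\theta,\lambda)$. For $|\theta|\le1$ and $\lambda$ in the unit ball, the variance is bounded below by an absolute constant. The right-hand side is therefore bounded and Lipschitz in $\lambda$ there, with constants independent of $b$. So a solution exists on $[-b,b]$ if $b$ is small.

Along this solution,
\[
\frac{\rm d}{{\rm d}\theta}\E^{\lambda_\theta}[Y_\theta]=\E^{\lambda_\theta}[\partial_\theta Y_\theta]+m(\theta)\Var^{\lambda_\theta}[Y_\theta]=1 .
\]
Hence $\E^{\lambda_\theta}[Y_\theta]=\theta$, and by \eqref{ode} the integral of $e^{\lambda_\theta}\phi_2$ stays equal to $1$. Put $f(\cdot|\theta)=e^{\lambda_\theta}\phi_2$. For $\pm\theta\ge b$ we have $Y_\theta=x_1$, and we let $f(\cdot|\theta)$ be the exponential tilt of $f(\cdot|\pm b)$ in $x_1$ under which $x_1$ has mean $\theta$. This extends the solution of \eqref{ode} to $\R$.

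The derivatives of $\lambda_\theta(x)$ in $\theta$ are locally bounded by multiples of $1+|x|$. This gives (A1), (R2) and (R3), and (R4) is clear. The function $t\mapsto\E_\theta[Y_t]-t$ is strictly decreasing and vanishes at $\theta$, which gives (R1). Next,
\[
l'(\theta)=m(\theta)\sum_{j=1}^n\bigl(Y_\theta(X_j)-\theta\bigr),
\]
and the sum has derivative at most $-n/2$. This gives (A3), while (A2) holds because the model is an exponential family for $\pm\theta\ge b$. Under $\theta_0=0$ we obtain
\[
\Prob\bigl(\hat\theta_n\le\theta\bigr)=\Prob\Bigl(\frac1n\sum_{j=1}^nY_\theta(X_j)\le\theta\Bigr)=\Phi(\sqrt n\,\theta).
\]

Finally, at $\theta=0$ we have $\partial_\theta Y_\theta=-x_2/(2\sqrt{1+r^2})$. So $m(0)=1$, the score is $x_1$, and $i(0)=1$. The second derivative of $\log f(x|\theta)$ at $0$ is $m'(0)x_1-1-x_2/(2\sqrt{1+r^2})$. It is not an affine function of the score, as it would be in a one-parameter exponential family.
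\end{proof}

\subsection{A two-parameter exponential family}

\citet{AG20} extended the Delta method bound to vector parameters satisfying \eqref{form}. Theorem~\ref{main} has no such extension. Let $X=(U,Y)$ have independent components, where $Y\sim\mathcal N(\nu,1)$ and $U$ has the inverse Gaussian density
\[
(2\pi u^3)^{-1/2}\exp\Bigl\{-\frac{(u-\mu)^2}{2\mu^2u}\Bigr\},\qquad u>0 .
\]
This is an exponential family with mean $(\mu,\nu)\in(0,\infty)\times\R$, and the MLE of the mean is $(\bar U,\bar Y)$. We parametrise it by
\begin{equation}\label{param}
\theta=\Psi(\mu,\nu)=\frac{\bigl(\mu-\mu^{-1}+\nu^2,\ 2\nu\mu^{-1/2}\bigr)}{\sqrt{\mu+2+\mu^{-1}+\nu^2}}.
\end{equation}

\begin{proposition}\label{two}
The map $\Psi$ is a real-analytic diffeomorphism of $(0,\infty)\times\R$ onto $\R^2$, so \eqref{form} holds with $q=\Psi^{-1}$. At $\theta_0=(0,0)$ the Fisher information matrix is the identity, and $\sqrt n\,\hat\theta_n$ is exactly standard bivariate normal for every $n\ge1$.
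\end{proposition}

\begin{proof}
Let $r=r(\mu)=\sqrt\mu-1/\sqrt\mu$, so that $\sqrt{4+r^2}=\sqrt\mu+1/\sqrt\mu$. In complex notation, \eqref{param} reads
\[
\theta=(r+{\rm i}\nu)\,\frac{\sqrt{4+r^2}-{\rm i}\nu}{\sqrt{4+r^2+\nu^2}} .
\]
If $r+{\rm i}\nu=\varrho e^{{\rm i}\alpha}$, then $\theta=\varrho e^{{\rm i}\beta}$, where
\[
\beta=\alpha-\arcsin\frac{\varrho\sin\alpha}{\sqrt{4+\varrho^2}},\qquad\frac{\partial\beta}{\partial\alpha}=1-\frac r{\sqrt{4+r^2}}=:J(r)>0 .
\]
The analytic map $(r,\nu)\mapsto\theta$ thus sends each circle about the origin bijectively onto itself and has Jacobian $J(r)$. This proves the first assertion. At $(\mu,\nu)=(1,0)$, both the derivative of $\Psi$ and the information matrix for $(\mu,\nu)$ are the identity.

Under $\theta_0$, the mean $\bar U$ has density $\sqrt{n/(2\pi u^3)}\,e^{-nr(u)^2/2}$ \citep{Tweedie}. Since $u^{-3/2}/r'(u)=2/(1+u)=J(r(u))$, the pair $(r(\bar U),\bar Y)$ has density
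\[
\frac n{2\pi}\,e^{-n(r^2+y^2)/2}J(r).
\]
The factor $J(r)$ cancels against the Jacobian. Hence $\hat\theta_n=\Psi(\bar U,\bar Y)$ has density $\frac n{2\pi}e^{-n|\theta|^2/2}$.
\end{proof}

\begin{remark}
\textbf{(1)} The example rests on the exact $\chi^2_1$ law of $n\,r(\bar U)^2$, due to \citet{Shuster}. Removing the factor $J$ by moving mass along circles is the idea behind the volume-preserving Morse lemma of \citet{CV}. With one parameter the circles are pairs of points, and no such continuous motion is available.\\
\textbf{(2)} In Propositions~\ref{curved} and~\ref{two}, exact normality is asserted at one parameter value only. This is also all that Theorem~\ref{main} assumes.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Anastasiou and Gaunt(2020)]{AG20}
A.~Anastasiou and R.~E. Gaunt. Multivariate normal approximation of the maximum likelihood estimator via the delta method. \emph{Braz. J. Probab. Stat.} \textbf{34}, 136--149 (2020).

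\bibitem[Anastasiou and Gaunt(2021)]{AG21}
A.~Anastasiou and R.~E. Gaunt. Wasserstein distance error bounds for the multivariate normal approximation of the maximum likelihood estimator. \emph{Electron. J. Stat.} \textbf{15}, 5758--5810 (2021).

\bibitem[Anastasiou and Ley(2017)]{AL}
A.~Anastasiou and C.~Ley. Bounds for the asymptotic normality of the maximum likelihood estimator using the Delta method. \emph{ALEA} \textbf{14}, 153--171 (2017). arXiv:1508.04948.

\bibitem[Anastasiou and Reinert(2017)]{AR}
A.~Anastasiou and G.~Reinert. Bounds for the normal approximation of the maximum likelihood estimator. \emph{Bernoulli} \textbf{23}, 191--218 (2017).

\bibitem[Bagyan and Richards(2026)]{BR}
A.~Bagyan and D.~Richards. Cumulants, partitions, and generalizations of P\'olya's characterization of the normal distribution. arXiv:2611.29837 (2026).

\bibitem[Bar-Lev and Hoessly(2026)]{BH}
S.~K. Bar-Lev and L.~Hoessly. Exact two-sided p-values in natural exponential families: coincidence, non-uniqueness, and sample-size stability. arXiv:2608.28221 (2026).

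\bibitem[Bhattacharya and Ghosh(1978)]{BG}
R.~N. Bhattacharya and J.~K. Ghosh. On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} \textbf{6}, 434--451 (1978).

\bibitem[Caffarelli and Silvestre(2009)]{CS}
L.~Caffarelli and L.~Silvestre. Regularity theory for fully nonlinear integro-differential equations. \emph{Comm. Pure Appl. Math.} \textbf{62}, 597--638 (2009).

\bibitem[Casella and Berger(2002)]{CB}
G.~Casella and R.~L. Berger. \emph{Statistical Inference}, second edition. Duxbury (2002).

\bibitem[Colin de Verdi\`ere and Vey(1979)]{CV}
Y.~Colin de Verdi\`ere and J.~Vey. Le lemme de Morse isochore. \emph{Topology} \textbf{18}, 283--293 (1979).

\bibitem[Cram\'er(1936)]{Cramer}
H.~Cram\'er. \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Math. Z.} \textbf{41}, 405--414 (1936).

\bibitem[Efron(1982)]{Efron}
B.~Efron. Transformation theory: how normal is a family of distributions? \emph{Ann. Statist.} \textbf{10}, 323--339 (1982).

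\bibitem[Hougaard(1982)]{Hougaard}
P.~Hougaard. Parametrizations of non-linear models. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{44}, 244--252 (1982).

\bibitem[Letac et~al.(2018)]{LMP}
G.~Letac, L.~Mattner and M.~Piccioni. The median of an exponential family and the normal law. \emph{Statist. Probab. Lett.} \textbf{133}, 38--41 (2018).

\bibitem[Pinelis(2017)]{Pinelis}
I.~Pinelis. Optimal-order uniform and nonuniform bounds on the rate of convergence to normality for maximum likelihood estimators. \emph{Electron. J. Stat.} \textbf{11}, 1160--1179 (2017).

\bibitem[Pinelis and Molzon(2016)]{PM}
I.~Pinelis and R.~Molzon. Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. \emph{Electron. J. Stat.} \textbf{10}, 1001--1063 (2016).

\bibitem[P\'olya(1923)]{Polya}
G.~P\'olya. Herleitung des Gau{\ss}schen Fehlergesetzes aus einer Funktionalgleichung. \emph{Math. Z.} \textbf{18}, 96--108 (1923).

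\bibitem[Shuster(1968)]{Shuster}
J.~Shuster. On the inverse Gaussian distribution function. \emph{J. Amer. Statist. Assoc.} \textbf{63}, 1514--1516 (1968).

\bibitem[Tweedie(1957)]{Tweedie}
M.~C.~K. Tweedie. Statistical properties of inverse Gaussian distributions.~I. \emph{Ann. Math. Statist.} \textbf{28}, 362--377 (1957).

\end{thebibliography}

\end{document}
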